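# Minimizing the Total Movement of Spreading Points in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in the Euclidean plane and a value $\delta>0$, we want to relocate the points so that they are pairwise at least $\delta$ apart and the sum of their moving distances is minimized. This problem is solvable in $O(n\log n)$ time on a line or a cycle, but its approximability in the plane was left open by Demaine et al. We prove that it is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every fixed $\varepsilon>0$, and we give a polynomial-time $O(n^{5/6})$-approximation algorithm. We also show that the hardness disappears when the separation is slightly relaxed: for every fixed $\varepsilon>0$, separation $(1-\varepsilon)\delta$ can be reached in polynomial time at a cost of at most $1+\varepsilon$ times the optimum for separation $\delta$.

## 1 Introduction

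This paper is about the *min-sum points-spreading* problem in the plane. The input is a set $P$ of $n$ points with rational coordinates and a rational value $\delta>0$. A *configuration* gives each point a new location, and it is *feasible* if these locations are pairwise at least $\delta$ apart. Its *cost* is the total Euclidean distance moved. We seek a feasible configuration of minimum cost, and we denote this cost by $\mathrm{opt}$.

Spreading points is well understood in one dimension. Li and Wang [13] minimized the maximum movement in linear time for sorted points on a line or a cycle. The total movement can be minimized in $O(n\log n)$ time in both domains [7, 11]. For the plane, Demaine et al. [3] approximated the maximum movement and left the total movement open. We know of no earlier approximation ratio or hardness of approximation for it.

We prove three results.

1. For every fixed $\varepsilon>0$, approximating $\mathrm{opt}$ within $n^{1/2-\varepsilon}$ is NP-hard (Theorem 5).
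2. A feasible configuration of cost $O(n^{5/6})\cdot\mathrm{opt}$ can be computed in polynomial time (Theorem 10).
3. For every fixed $\varepsilon>0$, a configuration with pairwise distances at least $(1-\varepsilon)\delta$ and cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be computed in polynomial time (Theorem 13).

Thus, unless P = NP, the best polynomial-time ratio is polynomial in $n$, with an exponent between $1/2$ and $5/6$. We do not determine the exponent.

### 1.1 Related Work

Demaine et al. [3] introduced the planar problem as "movement to independence". They approximated the maximum movement within an additive $(1+1/\sqrt3)\delta$ by matching the points to a triangular lattice. Dumitrescu and Jiang [5] gave better guarantees when the optimal maximum movement is small. Fomin et al. [6] studied the parameterized problem in which only $k$ points may move. Minimizing the total movement that makes balls disjoint is strongly NP-hard when the balls need not be congruent [10].

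We use several known ideas. Linearized distance constraints and their dual stresses are standard in the rigidity theory of packings [2, 4]. It is also known that the kagome lattice has an independent infinitesimal motion along each of its lines; see [8]. Lemma 7 is a discrete planar relative of Serre's inequality for positive tensors with controlled divergence [14], and we prove it with an interaction functional of the kind used by Bony [1]. Section 4 uses grid shifting [9].

### 1.2 Our Approaches

A tight row of points in the plane can shorten itself by bending, which has no counterpart on a line. Our reduction squeezes the rows of a kagome lattice between two large blocks of the triangular lattice. The lines crossing a row determine how much it can bend. If a given formula is satisfiable, then a small number of points can move so that all rows bend enough. Otherwise every solution is much more expensive.

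The approximation algorithm solves a linear program and then repairs the remaining overlaps. Its main tool is a repair bound that may be of independent interest. We split the graph of nearly touching pairs into nearly straight *strands*, and we add up the overlaps along each strand. The movement needed per point is then bounded by the Euclidean norm of these totals, up to a constant factor.

For the relaxed problem, the slack lets us make room for one more point anywhere at constant cost. This allows us to separate a transportation problem between grid cells from the packing problems inside the cells.

Sections 2, 3, and 4 prove the three results in order. We scale so that $\delta=1$, and call a set *$d$-separated* if its pairwise distances are at least $d$. Constants in $O(\cdot)$ are absolute. Lengths in objective functions are evaluated to polynomially many bits, which has a negligible effect on the ratios.

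## 2 The Hardness of Approximation

### 2.1 Observations

Let $e$ be a unit vector. If points at $q$ and $q+e$ are displaced by $u$ and $u'$, then they end at distance at least 1 exactly when

$$2\langle e,u'-u\rangle+|u'-u|^2\ge0.\tag{1}$$

Suppose points at $q_s=q_0+se$, for $0\le s\le t$, have feasible displacements $u(q_s)$. Summing (1) gives

$$\langle e,u(q_0)-u(q_t)\rangle\le\tfrac12\sum_{s<t}|u(q_{s+1})-u(q_s)|^2\le2\sum_{s\le t}|u(q_s)|^2.\tag{2}$$

Let $e_1=(1/2,\sqrt3/2)$, $e_2=(-1/2,\sqrt3/2)$, and $e_0=e_1-e_2=(1,0)$. For integers $a,b$, the *site* $[a,b]$ is the point $ae_1+be_2$. It is a *hole* if $a$ and $b$ are both odd, and *regular* otherwise. We use three families of lattice lines, called *tracks*:

- the *$e_1$-track* with even index $b$ consists of the sites $[\,\cdot\,,b]$;
- the *$e_2$-track* with even index $a$ consists of the sites $[a,\cdot\,]$;
- the *row* with odd index $j$ consists of the sites with $a+b=j$.

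The first two families are *oblique*. Tracks contain no holes, and every regular site lies on exactly two tracks. Two regular sites at distance 1 are consecutive on a track. The sites of a row lie alternately on $e_1$-tracks and $e_2$-tracks.

### 2.2 The Reduction

Take a 3SAT formula with three distinct variables per clause. Replace each literal $\neg X$ by a new variable $X'$, and add the clause $\neg X\vee\neg X'$. This preserves satisfiability. Every clause now has two or three variables and is entirely positive or entirely negative.

Let there be $N$ variables and $M$ clauses, with the positive clauses numbered first. We may assume that the formula is large. For an integer constant $c\ge7$, put

$$A=200N^3M,\qquad R=A^c,\qquad \tau=A^{-3}/R,\qquad K=A^{-7}.$$

The notation $o(\cdot)$ refers to $A\to\infty$.

Let $b_i=4(i+2Ni^2)$ for $1\le i\le N$, and $h_k=100N^3k$ for $1\le k\le M$. Then $0<b_i\le12N^3$. A nonzero difference $b_i-b_{i'}$ determines $(i,i')$: its residue modulo $8N$ gives $i-i'$, and its value then gives $i^2-i'^2$.

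Whenever variable $i$ occurs in clause $k$, let $g(h_k-b_i)$ be $-1$ if the clause is positive and $+1$ if it is negative. These arguments are distinct. Let $g=0$ elsewhere.

Each oblique track carries a *signal* at each of its sites. The $e_2$-track $a$ carries $g(a)$ everywhere. The $e_1$-track $b_i$, called a *variable track*, carries values in $[-1,1]$ to be specified. All other $e_1$-tracks carry 0. The variable tracks and the tracks with $g(a)\ne0$ are *active*. There are at most $A$ active tracks.

Each site of a row takes the signal of its oblique track. The *energy* $E_j$ of row $j$ is the sum of the squared differences of consecutive signals. Let $z_i$ be the signal of variable track $i$ on row $j$, and let $h$ be the one of $j-1,j+1$ that is divisible by 4. Expanding the squares gives

$$E_j=E^*+2\sum_i(z_i^2-1)-2\sum_i z_i\,g(h-b_i),\tag{3}$$

where $E^*=2N+2\sum_a g(a)^2\le A$. We encode true by $+1$ and false by $-1$.

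**Lemma 1** *(a) Suppose all $z_i$ are $\pm1$, and those with $g(h-b_i)\neq0$ agree with a satisfying assignment. Then $E_j\ge E^*-2$.*

*(b) Suppose $j=h_k+1$ and $E_j\ge E^*-3.5$. Then some variable $i$ of clause $k$ has $z_i>1/10$ if the clause is positive, or $z_i<-1/10$ if it is negative.*

**Proof.** If $h$ is none of the $h_k$, then a nonzero term in the last sum of (3) requires $h-h_k=b_i-b_{i'}\ne0$ for some $k,i'$. This determines $k$ and then $i$. So there is at most one such term, and (a) holds.

If $h=h_k$, the nonzero terms are those of the variables of clause $k$. Write $\xi_i=-z_ig(h_k-b_i)$ for the values of its literals. A satisfied clause has $\sum\xi_i\ge-1$, which gives (a).

For (b), we have $E_j\le E^*+2\sum(\xi_i^2+\xi_i-1)$. If all $\xi_i\le1/10$, each term is at most $-0.89$. There are at least two terms, so $E_j\le E^*-3.56$. □

The *left block* consists of the sites with $a\le-A$ and $b\ge A$. The *right block* consists of those with $a\ge A$ and $b\le-A$. A site is *occupied* if $|a|,|b|\le R$ and it is regular or lies in a block.

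Let $\eta=(E^*-3)\tau^2/4$, so that $\eta\le A\tau^2$. For each truth assignment $\alpha$ we define a displacement $u^\alpha$. The signal of variable track $i$ at $[a,b_i]$ is $-1$ for $a\le-A$, is $\alpha_i$ for $|a|<A$, and is $+1$ for $a\ge A$. At each regular site, $u^\alpha$ is determined by one equation for each of its two tracks.

- On an oblique track with direction $e\in\{e_1,e_2\}$ and signal $\varphi$, set $\langle e,u^\alpha\rangle=\frac{\sqrt3}2\tau\varphi+\frac12\sigma\eta$. Here $\sigma$ is $1$ if the index of the track is at least $A$, is $-1$ if it is at most $-A$, and is $0$ otherwise.
- On row $j$, the value $\langle e_0,u^\alpha\rangle$ is $\eta$ far to the left. At each step to the right it drops by $2\eta(\Delta\varphi)^2/E_j$, where $\Delta\varphi$ is the change of signal. (Note that $E_j\ge E^*-6>0$.)

These rules give $u^\alpha=\eta e_0$ in the left block and $u^\alpha=-\eta e_0$ in the right block. We give the holes of the blocks the same displacements. We have $|u^\alpha|=O(\tau)$ everywhere, and $|u^\alpha|=O(\eta)$ off the active tracks.

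Let $u^0$ be the displacement of the all-true assignment. Our instance is

$$P=\{q+u^0(q): q\text{ is occupied}\},\qquad n=\Theta(R^2).$$

**Lemma 2** *If the formula is satisfiable, then $\mathrm{opt}=O(A^2\tau)$.*

**Proof.** Let $\alpha$ be a satisfying assignment. We show that $u^\alpha$ is feasible. Only sites at distance 1 matter, since other sites are at least $\sqrt3$ apart.

An occupied hole has the same displacement as its neighbors. Along an oblique track, $\langle e,u^\alpha\rangle$ is nondecreasing, so (1) holds. It also holds for a step of a row with $\Delta\varphi=0$.

For any other step of a row, $|\Delta\varphi|\ge1$. The vertical displacement at a row site is $\tau\varphi+O(\eta)$, so
$$|u'-u|^2\ge(1-O(A\tau))\,\tau^2(\Delta\varphi)^2.$$
If $g(h-b_i)\ne0$, then the row meets variable track $i$ at a site with $|a|<A$, where $z_i=\alpha_i$. Hence Lemma 1(a) applies, and
$$-2\langle e_0,u'-u\rangle=\frac{E^*-3}{E_j}\tau^2(\Delta\varphi)^2\le(1-1/A)\,\tau^2(\Delta\varphi)^2.$$
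Thus (1) holds again.

Finally, $u^\alpha$ and $u^0$ differ only at sites with $|a|,|b|=O(A)$, and there they differ by $O(\tau)$. □

### 2.3 Recovering an Assignment

Consider a feasible configuration of cost at most $K$. Write $q+u(q)$ for the final location of the point of site $q$, and let $w=u-u^0$. Then $\sum_q|w(q)|\le K$.

A *ray* is a sequence of occupied sites $q,q+e,\dots,q+(R/4)e$, where $e$ is a unit lattice vector and $q=[a,b]$ has $|a|,|b|\le R/4$.

**Lemma 3** *At occupied sites with $|a|,|b|\le R/2$, we have $|u|,|w|=O(\tau)$. Moreover, every ray $\rho$ from $q$ in direction $e$ satisfies*
$$\langle e,u(q)\rangle\le\max_\rho\langle e,u^0\rangle+O\Big(\frac1R\sum_\rho|w|+\sum_\rho|u^0|^2\Big).\tag{4}$$

**Proof.** On any lattice line, $\sum|u|\le K+O(R\tau)=O(A^{-3})$. Define the depth of $q=[a,b]$ as $D(q)=R+1-\max(|a|,|b|)$. Let $\mu$ be the maximum of $D(q)|u(q)|$ over the occupied regular sites, attained at a site $q$ of depth $D$.

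One of the four directions $e$ along the two tracks of $q$ has $\langle e,u(q)\rangle\ge|u(q)|/2$. Take the first $\lceil D/2\rceil$ sites in this direction, starting with $q$. They all have depth at least $D/2$, and one of them has $|u|=O(A^{-3}/D)$. By (2),
$$\frac{\mu}{2D}\le O\Big(\frac{A^{-3}}D\Big)+\frac{4\mu}{D}\,O(A^{-3}).$$
Hence $\mu=O(A^{-3})$, and $|u|=O(\tau)$ at regular sites of depth at least $R/2$.

At a hole $q$, choose a neighbor $q+e$ with $\langle e,u(q)\rangle\ge|u(q)|/2$. All displacements are $o(1)$, so (2) gives $|u(q)|=O(|u(q+e)|)$. This proves the first claim.

For (4), apply (2) from $q$ to a site of $\rho$ where $|w|$ is smallest. Then use $|u|^2\le2|u^0|^2+2|w|^2$ and $|w|^2=O(\tau)|w|=O(|w|/R)$. □

**Lemma 4** *If $\mathrm{opt}\le K$, then the formula is satisfiable.*

**Proof.** Fix a clause $k$ and the row $j=h_k+1$. Write $x(q)=\langle e_0,u(q)\rangle$.

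*The blocks hold the row in place.* The $\Theta(R)$ sites of the row with $2A\le a\le R/8$ lie in the right block. From each of them, the rays in directions $e_1$ and $-e_2$ stay in that block. Rays in the same direction are disjoint, so for some such site $q^+$ both rays have $\sum|w|=O(K/R)$. Adding (4) for these two rays and using $e_0=e_1-e_2$, we get
$$x(q^+)\le-\eta+O(K/R^2+R\eta^2)=-\eta+o(\tau^2).$$
Symmetrically, the row has a site $q^-$ with $2A\le b\le R/8$ and $x(q^-)\ge\eta-o(\tau^2)$.

Let $S$ be the part of the row from $q^-$ to $q^+$, and let $G=\frac12\sum|u(q+e_0)-u(q)|^2$, summed over its steps. By (2),

$$G\ge2\eta-o(\tau^2),\qquad\text{and}\qquad |x(q)|\le G\ \text{ for all }q\in S.\tag{5}$$

At most $A$ sites of $S$ lie on active tracks. Lemma 3 therefore gives $G=O(A\tau^2+R\eta^2+K\tau)$, and so $RG=O(A^{-7})$.

*The oblique tracks limit the bending.* Each $q\in S$ lies on its own oblique track, with direction $e$. Apply (4) along this track in both directions. We obtain
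$$\langle e,u(q)\rangle=\tfrac{\sqrt3}2\tau\varphi(q)+\lambda(q).$$
Here $\varphi(q)$ is the fixed signal of the track, or some $z_i\in[-1,1]$ if it is variable track $i$. The error $\lambda(q)$ is $O(\eta+\sum|w|/R+\sum|u^0|^2)$, with sums taken over the track.

The sum $\sum|u^0|^2$ is $O(R\tau^2)=O(A^{-3}\tau)$ on an active track. On any other oblique track it is $O(A\tau^2+R\eta^2)=O(A\tau^2)$. Therefore
$$\sum_{q\in S}\lambda(q)^2=O\big(K^2/R^2+RA^2\tau^4+A\cdot A^{-6}\tau^2\big)=O(A^{-5}\tau^2).$$

By (5), $u(q)=(0,\tau\varphi(q))+O(|\lambda(q)|+G)$. Let $E_j=O(A)$ be the energy of the signals $\varphi$. The triangle inequality in $\ell_2$ gives
$$\sqrt{2G}\le\tau\sqrt{E_j}+O\big(A^{-5/2}\tau+\sqrt{RG}\sqrt G\big).$$
Since $RG=O(A^{-7})$, it follows that $2G\le(E_j+o(1))\tau^2$. Together with (5) and $4\eta=(E^*-3)\tau^2$, this gives $E_j\ge E^*-3-o(1)$.

*The choices are consistent.* By Lemma 1(b), each positive clause can choose a variable whose track has $\langle e_1,u\rangle\ge\tau/20$ on the row of that clause. Each negative clause can choose one with $\langle e_1,u\rangle\le-\tau/20$.

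A negative clause's row lies above every positive clause's row, and at most $A$ steps away along a variable track. By (2) and Lemma 3, $\langle e_1,u\rangle$ drops by only $O(A\tau^2)=o(\tau)$ over these steps. So no variable is chosen by clauses of both signs. Setting exactly the variables chosen by positive clauses to true satisfies the formula. □

Round the points of $P$ to rational points with error at most $\tau/n$ each. This changes $\mathrm{opt}$ by at most $\tau$. Lemmas 2 and 4 give a gap of
$$\Omega\big(K/(A^2\tau)\big)=\Omega(R/A^6)=\Omega(n^{1/2-3/c}).$$
The reduction takes polynomial time for every fixed $c$, so we obtain the following theorem.

**Theorem 5** *For every fixed $\varepsilon>0$, min-sum points-spreading in the Euclidean plane is NP-hard to approximate within $n^{1/2-\varepsilon}$.*

**Remark:** The hard instances are almost feasible to begin with: they are $(1-O(n^{-1/2}))$-separated.

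## 3 An $O(n^{5/6})$-Approximation Algorithm

### 3.1 Observations

Oler's inequality [12] states that a compact convex region of area $a$ and perimeter $p$ contains at most $2a/\sqrt3+p/2+1$ points of any 1-separated set. The next lemma adapts the lattice matching of [3] to total movement.

**Lemma 6** *A feasible configuration of cost $\mathrm{opt}+O(n)$ can be found in polynomial time.*

**Proof.** Let $X$ be a subset of the locations of an optimal configuration. Let $Y$ be the set of points of the unit triangular lattice at distance less than 1 from $X$. Replacing $Y$ by $X$ keeps the lattice 1-separated. If $|X|>|Y|$, repeating this replacement with a large period gives density above $2/\sqrt3$, contrary to Oler's inequality.

By Hall's theorem, the optimal locations can thus be matched to lattice points within distance 1. A minimum-cost matching of $P$ to the lattice therefore costs at most $\mathrm{opt}+n$. Each point needs to consider only its $n$ nearest lattice points. To get rational output, replace $\sqrt3/2$ by a sufficiently close larger rational. □

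For small $\mathrm{opt}$ we need a repair bound. Let $p_1,p_2,\dots$ be a finite $0.99$-separated set, and let $H$ join the pairs at distance at most $1.01$.

Edges of $H$ at a common vertex form an angle above $50^\circ$, so degrees are bounded. Edges do not cross, because a convex quadrilateral with sides at least $0.99$ has a diagonal of length at least $0.99\sqrt2$.

Two edges at a common vertex are *linked* if their angle exceeds $170^\circ$. At each end, an edge is linked to at most one other edge. The links thus partition the edges into open or closed walks, which we call *strands*.

Let $g_{ij}$ be the unit vector from $p_i$ to $p_j$. For nonnegative edge weights $\omega$, define
$$f_i=\sum_{ij\in H}\omega_{ij}g_{ij},\qquad B=\sum_i|f_i|,\qquad D_i=\sum\omega_e\omega_{e'},$$
where the last sum is over the unlinked pairs of edges at $p_i$.

**Lemma 7** *Every edge has $\omega_e\le B$, and $\sum_iD_i=O(B^2)$.*

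**Proof.** For any vertex set $X$,
$$\sum_{ij\in H,\ i\in X,\ j\notin X}\omega_{ij}g_{ij}=\sum_{i\in X}f_i.\tag{6}$$
Consider a line with unit normal $\nu$ that avoids the vertices. Applying (6) to one side gives
$$\sum_{ij\text{ crosses the line}}\omega_{ij}|\langle g_{ij},\nu\rangle|\le B.\tag{7}$$
A line crossing $e$ perpendicularly shows that $\omega_e\le B$.

Choose axes so that the vertices have distinct heights. Let $F_e$ be the vector of length $\omega_e$ pointing upward along $e$. We claim that $|\sum F_e|\le3B$, where the sum is over the edges crossing a generic horizontal half-line.

The vertical component is at most $B$ by (7). For the horizontal component, apply (6) to the quadrant below the half-line. The left side of (6) is the sum, over all crossings of the quadrant's boundary, of the weighted outward edge directions. (An edge that crosses twice contributes zero.) By (7), the crossings of the vertical side contribute at most $B$ horizontally. So the horizontal component of $\sum F_e$ has absolute value at most $2B$, proving the claim.

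Now sweep a horizontal line upward. Maintain $\Psi=\sum\det(F_e,F_{e'})$, summed over the pairs of edges that meet the line with $e$ to the left of $e'$. Since edges do not cross, $\Psi$ changes only at vertices.

At $p_i$, the edges ending there are replaced by those starting there, and the sum of their vectors changes by $f_i$. By the claim, the pairs with exactly one edge at $p_i$ change $\Psi$ by at most $6B|f_i|$ in total. A pair ending at $p_i$ with angle $\beta$ loses its term $\omega_e\omega_{e'}\sin\beta$. A pair starting at $p_i$ gains the term $-\omega_e\omega_{e'}\sin\beta$. Since $\Psi$ begins and ends at zero,
$$\sum\omega_e\omega_{e'}\sin\beta\le6B^2,$$
where the sum is over the pairs of edges that are both above or both below a common endpoint.

Rotate the axes uniformly at random. An unlinked pair has $50^\circ\le\beta\le170^\circ$. It is therefore counted with probability at least $1/18$, and $\sin\beta\ge\sin10^\circ$. Taking expectations proves the lemma. □

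**Lemma 8** *Let $\omega(s)$ be the largest weight on strand $s$. Then $\sum_s\omega(s)^2=O(B^2)$.*

**Proof.** Traverse $s$, and let $\phi_e$ be the vector of length $\omega_e$ in the direction of travel along $e$. If $s$ is open, append a dummy edge of weight zero.

Let $e,e'$ be consecutive at $p_i$. By the definition of $f_i$, the length $|\phi_{e'}-\phi_e|$ is at most $|f_i|$ plus the total weight of the other edges at $p_i$. Those edges are linked to neither $e$ nor $e'$ there. Hence
$$|\omega_{e'}\phi_{e'}-\omega_e\phi_e|\le(\omega_e+\omega_{e'})\,|\phi_{e'}-\phi_e|\le2B|f_i|+D_i.$$

The total variation of $\omega_e\phi_e$ along $s$ is at least $\omega(s)^2$. For an open strand this holds because the sequence ends at zero. For a closed strand it holds because some edge direction has a nonpositive inner product with that of the heaviest edge.

Each vertex is visited $O(1)$ times by all strands together. Summing over the strands and applying Lemma 7 finishes the proof. □

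**Lemma 9** *Let $v_e\ge0$ for each edge, and let $v(s)=\sum_{e\in s}v_e$. There are vectors $u'_i$ such that $\langle g_{ij},u'_j-u'_i\rangle\ge v_{ij}$ for every edge $ij$, and*
$$\max_i|u'_i|=O\Big(\big(\textstyle\sum_sv(s)^2\big)^{1/2}\Big).$$

**Proof.** Suppose there is no solution with all $|u'_i|\le r$. By convex separation, there are weights $\omega\ge0$ with
$$\sum_e\omega_ev_e>\max_{|u'_i|\le r}\sum_{ij\in H}\omega_{ij}\langle g_{ij},u'_j-u'_i\rangle=rB.$$
By the Cauchy–Schwarz inequality and Lemma 8, the left side is at most $\sum_s\omega(s)v(s)=O(B)\,(\sum_sv(s)^2)^{1/2}$. This is a contradiction once $r$ is a large enough constant multiple of $(\sum_sv(s)^2)^{1/2}$. □

### 3.2 The Algorithm

We may assume that the input is infeasible. By adding distant isolated points, we may also assume that $n$ exceeds any given constant.

The value $\mathrm{opt}$ lies between $1-\min_{i\ne j}|p_i-p_j|$ and $n^2$. We try the polynomially many powers of two $T$ that cover this range, and return the cheapest feasible result. It suffices to analyze a run with $\mathrm{opt}\le T\le2\,\mathrm{opt}$.

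If $T\ge n^{1/6}$, Lemma 6 gives the desired ratio. Otherwise we perform five steps.

**Step 1.** While two remaining points are closer than $0.99$, set both aside. These pairs are disjoint, and each requires movement at least $0.01$. So at most $200T$ points are set aside. Build $H$ on the others.

**Step 2.** Solve the linear program that minimizes $V=\sum_ev_e$ subject to $v_e\ge0$, $\|u_i\|_1\le1/500$, $\sum_i\|u_i\|_1\le2T$, and
$$|p_j-p_i|^2+2\langle p_j-p_i,u_j-u_i\rangle\ge1-v_{ij}\qquad(ij\in H).\tag{8}$$

To bound $V$, let $u_i^*$ be the displacements of an optimal configuration. Put $u_i=u_i^*$ if $|u_i^*|\le1/1000$, and $u_i=0$ otherwise. Put $v_{ij}=|u_j-u_i|^2$ if both endpoints are of the first kind, and $v_{ij}=1$ otherwise. This satisfies all constraints. Since degrees are bounded,
$$V=O\Big(\sum_i\min(|u_i^*|,1)^2\Big)=O(\min(T,T^2)).$$

**Step 3.** Let $\theta=n^{-1/3}$. Walk along each strand of $H$ and add up the values $v_e$. Whenever the sum exceeds $\theta$, mark the current edge and reset the sum to zero. Then set aside one endpoint of each marked edge.

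This sets aside at most $V/\theta=O(n^{1/3}T)$ points. Deleting vertices creates no new links. Every strand of the remaining graph therefore has $v(s)\le2\theta$, where the factor 2 allows for the starting place on a closed strand. Hence $\sum_sv(s)^2\le2\theta V$.

**Step 4.** By linear programming, minimize $\max_i\|u'_i\|_\infty$ subject to $2\langle p_j-p_i,u'_j-u'_i\rangle\ge v_{ij}$ on the remaining edges. Lemma 9 gives
$$|u'_i|=O(\sqrt{\theta V})=O\big(\min(n^{-1/12},\,n^{-1/6}T)\big).$$

Move each remaining point to $p_i+u_i+u'_i$. By (8), the endpoints of every edge end at distance at least 1. Every other pair started more than $1.01$ apart, and each point moves less than $0.005$. So the remaining points are 1-separated. This step costs $O(n^{5/6}T)$.

**Step 5.** Reinsert the points set aside, one at a time. Around such a point, take $n$ locations of a square grid of spacing 2, all within distance $O(\sqrt n)$. Each point already placed is closer than 1 to at most one of these locations, so one of them is free. This step costs $O(n^{1/3}T\sqrt n)=O(n^{5/6}T)$.

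The resulting configuration is feasible, and we have proved the following.

**Theorem 10** *Min-sum points-spreading in the Euclidean plane has a polynomial-time $O(n^{5/6})$-approximation algorithm.*

## 4 The Problem with Relaxed Separation

Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. We will obtain separation $1-5\varepsilon$ and cost $(1+O(\varepsilon))\,\mathrm{opt}$. Here $\mathrm{opt}$ still refers to separation 1.

### 4.1 Preliminaries

We try each $r=\varepsilon^{-3\cdot4^j}$ for $0\le j<\varepsilon^{-3}$. With $L=r^3$, we also try each shift $\sigma\in\{0,\dots,L-1\}$. The lines $x\equiv\sigma$ and $y\equiv\sigma\pmod L$ divide the plane into half-open *cells*. The *margin* is the set of locations at distance less than 1 from these lines. Let $n_Q=|P\cap Q|$ for each cell $Q$.

Let $U=\lceil(1+\varepsilon)2L^2/\sqrt3\rceil$. By Oler's inequality, a 1-separated set has at most $U$ points within distance $r$ of a cell. On the other hand, a triangular lattice of spacing $1-\varepsilon$ has at least $U$ points in each cell outside the margin.

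In each cell, fix a maximal square array of *slots* with spacing $3/\varepsilon$, at distance at least $3/\varepsilon$ from the boundary. A cell has $\Omega(\varepsilon^2L^2)$ slots.

**Lemma 11** *Let $1/2\le d\le1$. New points can be inserted at any $k$ slots of a $d$-separated set so that the result is $(1-\varepsilon)d$-separated. Only $O(k/\varepsilon^2)$ old points move. Each moves by at most 1, within its cell and outside the margin.*

**Proof.** In polar coordinates around each chosen slot, replace the radius $\rho$ by $\max(\rho,1+(1-\varepsilon)\rho)$. A point on the slot itself may use any angle. This map fixes everything outside the disk of radius $1/\varepsilon$, maps that disk into itself, and empties the open unit disk.

Two points with radii $\rho_1,\rho_2$ and angle $\beta$ between them have squared distance $(\rho_1-\rho_2)^2+2\rho_1\rho_2(1-\cos\beta)$. So each distance keeps at least a $1-\varepsilon$ fraction of its value. Points in the disks of different slots stay at least $1/\varepsilon$ apart. Each disk contains $O(1/\varepsilon^2)$ old points. □

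An input point is *forced* if it is closer than $1-2\varepsilon$ to an input point of another cell. An *arrangement* of size $m$ for $Q$ is a $(1-5\varepsilon)$-separated set of $m$ locations in $Q$ with two properties:

- exactly $\min(m,n_Q)$ of the locations are assigned to distinct points of $P\cap Q$;
- every location in the margin is the input location of an unforced point assigned to it.

Its cost is the total movement of the assigned points. Two locations in different cells that are closer than 1 both lie in the margin. Hence any union of arrangements, one per cell, is $(1-5\varepsilon)$-separated.

Let $c_Q(m)$ be the least cost of an arrangement whose locations are input locations or points of the grid $\varepsilon^2\mathbb Z^2$. For $m\le U$, such an arrangement exists, by rounding the triangular lattice above. For fixed $\varepsilon$, exhaustive search finds the best one in polynomial time.

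### 4.2 The Algorithm

Let $\Pi=C_0L/\varepsilon^2$, where $C_0$ is a sufficiently large constant. Using minimum-cost flow, assign the points to cells so that each cell gets at most $U$ points. Leaving a point in its own cell is free. Sending it to another cell costs $\Pi$ plus the distance between the two cell centers. Each point needs to consider only its $n$ nearest cells.

Let $\Phi$ be the optimal flow cost, $t$ the number of points sent, and $m_Q$ the number of points assigned to $Q$. By the triangle inequality, no cell both sends and receives.

In each cell, compute an arrangement of cost $c_Q(m_Q)$. Then move the unassigned points to the unassigned locations, following the flow. The result is $(1-5\varepsilon)$-separated and costs at most

$$\sum_Qc_Q(m_Q)+\Phi-(\Pi-2L)t.\tag{9}$$

We return the best result over all $r$ and $\sigma$.

### 4.3 The Analysis

Fix an optimal configuration. Let it move $p$ to $p^*$, and put $\ell_p=|p-p^*|$. Call $p$ a *mover* if $\ell_p>\varepsilon$. A mover is *cut* if the segment $pp^*$ meets the margin. A cut mover with $\ell_p>r$ is a *traveler*. Let $\kappa$ be the number of cut movers and $t^*$ the number of travelers.

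**Lemma 12** *The value (9) is at most $(1+\varepsilon)\,\mathrm{opt}+O(r^2\kappa+Lt^*/\varepsilon^2)$.*

**Proof.** Place each mover at $p^*$, and leave every other point at $p$. This configuration is $(1-2\varepsilon)$-separated. Allocate each traveler to the cell of $p^*$, and every other point to the cell of $p$. Let $m_Q^*$ be the number of points allocated to $Q$. They all have $p^*$ within distance $r$ of $Q$, so $m^*_Q\le U$. The allocation is thus a valid flow, and

$$\Phi\le\sum_{\text{travelers}}(\ell_p+2L+\Pi).\tag{10}$$

*Clearing the margin.* Call a point *bad* if it is a cut mover with $\ell_p\le r$, a traveler with $p^*$ in the margin, or a forced non-mover. A forced non-mover is within distance 1 of the input location of a cut mover, and each cut mover accounts for $O(1)$ of them. So there are $O(\kappa)$ bad points.

A bad point allocated to $Q$ has $p^*$ within distance $r+1$ of the boundary of $Q$. There are $\Omega(\varepsilon^2r^4)$ slots of $Q$ within distance $r^2$ of $p^*$. Only $O(r^3)$ bad points can compete for them, since the optimal locations are 1-separated. As $r\ge\varepsilon^{-3}$, we can greedily give each bad point its own such slot.

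Remove the bad points, and reinsert them at their slots by Lemma 11. The configuration is now $(1-3\varepsilon)$-separated. Every point lies in its allocated cell, and the margin contains only unforced points at their input locations. The non-travelers have moved at most $\sum_{\text{non-travelers}}\ell_p+O(r^2\kappa)$ in total.

*Adjusting the sizes.* Let $d_Q=|m_Q-m_Q^*|$, and let $t_Q^*$ be the number of travelers that start in $Q$. We build an arrangement of size $m_Q$ for $Q$.

If $d_Q$ exceeds the number of slots of $Q$, use the triangular lattice. This costs at most $2LU=O(Ld_Q/\varepsilon^2)$.

Otherwise, delete $d_Q$ locations or insert $d_Q$ locations by Lemma 11. The separation remains at least $1-4\varepsilon$. Keep the surviving non-travelers assigned to their locations. At most $t_Q^*+d_Q$ further points of $P\cap Q$ must be assigned, at cost at most $2L$ each.

Finally, round all locations to $\varepsilon^2\mathbb Z^2$, except those of assigned points that have not moved. Rounded locations stay outside the margin, and the separation remains at least $1-5\varepsilon$. Rounding adds at most $\varepsilon^2\le\varepsilon\ell_p$ for a mover. For any other rounded point, the increase is absorbed by the bound already charged for relocating it.

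Since $\sum_Qd_Q\le2t+2t^*$, we obtain
$$\sum_Qc_Q(m_Q)\le\sum_{\text{non-travelers}}\ell_p+\varepsilon\,\mathrm{opt}+O(r^2\kappa)+\frac{CL}{\varepsilon^2}(t+t^*),$$
where the constant $C$ does not depend on $C_0$. Take $C_0\ge C+2$, and substitute this bound and (10) into (9). The coefficient of $t$ is nonpositive, and the lemma follows. □

The intervals $(r,r^4]$ for the $\varepsilon^{-3}$ values of $r$ are disjoint. So for some $r$, the lengths $\ell_p$ in $(r,r^4]$ sum to at most $\varepsilon^3\,\mathrm{opt}$. Fix this $r$ and choose $\sigma$ uniformly at random.

A mover is cut with probability $O((\ell_p+1)/L)$. Since movers have $\ell_p>\varepsilon$,
$$\mathbb E[r^2\kappa]=O\big(\mathrm{opt}/(\varepsilon r)\big)=O(\varepsilon^2\,\mathrm{opt}).$$
Also, $L\le\varepsilon^3\ell_p$ whenever $\ell_p>r^4$. Therefore
$$\mathbb E[Lt^*]=O\Big(\sum_{\ell_p>r}\min(\ell_p,L)\Big)=O(\varepsilon^3\,\mathrm{opt}).$$
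By Lemma 12, some shift gives cost $(1+O(\varepsilon))\,\mathrm{opt}$. Rescaling $\varepsilon$ yields our last theorem.

**Theorem 13** *For every fixed $\varepsilon>0$, points in the Euclidean plane can be moved in polynomial time to pairwise distance at least $(1-\varepsilon)\delta$, with total movement at most $1+\varepsilon$ times the minimum needed for pairwise distance $\delta$.*

**Remark:** The exponent of the running time is doubly exponential in a polynomial of $1/\varepsilon$, and we have not tried to reduce it. By Theorem 5, the relaxation of the separation cannot be removed unless P = NP.
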